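# Sequential prediction from side information: how many labels are needed?

Claude

*Autonomous unpublished manuscript*

***Abstract*— A binary sequence is predicted on-line from side information, and the predictor may look at no more than $b(n)$ of its first $n$ terms. The two sequences are only assumed to be jointly stationary and ergodic. For every non-trivial bounded loss we prove that a single strategy can attain the Bayes loss almost surely, for all such processes, if and only if $b(n)/\log n\to\infty$. If the query times may not depend on the labels already seen, the necessary and sufficient condition is $b(n)/(\log n\log\log n)\to\infty$. If they may not be randomized, the critical order is $\log^2 n$.**

## I. Introduction

This paper concerns the prediction of a sequence that the predictor almost never sees. Let $\{(X_t,Y_t)\}_{-\infty}^{\infty}$ be a stationary ergodic process with values in $\{0,1\}^2$. We call $X_t$ the side information and $Y_t$ the label.

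At time $t=1,2,\ldots$ a strategy $g$ chooses a prediction $g_t$ from a Borel set $\mathcal A\subset\mathbb R$ and decides whether to *query* $Y_t$. Both choices are measurable functions of $X_1^{t-1}$, of the labels queried earlier, and of a random seed independent of the process. A queried label is revealed after the prediction. The strategy has *budget* $b\ge0$ if it always makes at most $b(n)$ queries in the first $n$ rounds. Its queries are *passive* if they do not depend on the labels, and *deterministic* if they do not depend on the seed.

For a Borel loss function $\ell:\mathcal A\times\{0,1\}\to[0,1]$ put
$$L_n(g)=\frac1n\sum_{t=1}^n\ell(g_t,Y_t),\qquad H(\pi)=\inf_{a\in\mathcal A}\big[(1-\pi)\ell(a,0)+\pi\ell(a,1)\big].$$
The function $H$ is concave and continuous. The Bayes loss for prediction from side information is
$$L^*=\mathbf E\,H\big(\mathbf P\{Y_0=1\mid X_{-\infty}^{-1}\}\big).$$
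If $H$ is affine, an action that is nearly optimal for $\pi=1/2$ is nearly optimal for every $\pi$, so there is nothing to learn. Otherwise we call the loss *non-trivial*. The squared loss and the $0$–$1$ loss are examples.

With all labels revealed, universal prediction of ergodic processes is classical; see Algoet [1] and Györfi, Lugosi and Morvai [9]. With no labels, something must be known about the link between the two sequences. Weissman and Merhav [19] and Ottucsák and Györfi [13] attain $L^*$ when $\{X_t\}$ is the output of a known memoryless channel with input $\{Y_t\}$. For strategies without queries, [19] also shows that $L^*$ is an almost sure lower bound under the conditional mixing condition
$$\sum_{s\ge1}\sup_{t\ge1}\mathbf E\big|\mathbf P\{Y_{t+s}=a\mid Y_t=a,X_1^{t+s-1}\}-\mathbf P\{Y_{t+s}=a\mid X_1^{t+s-1}\}\big|<\infty,\quad a=0,1.\tag{1}$$
In general $L^*$ can be beaten by luck, as when $X_t$ is constant and $Y_t$ alternates; van Handel [18] studies this phenomenon. We therefore use a one-sided definition.

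*Definition 1:* A strategy $g$ is *universally consistent* if, for every stationary ergodic process $\{(X_t,Y_t)\}$,
$$\limsup_{n\to\infty}L_n(g)\le L^*\quad\text{a.s.}$$

Ottucsák and Györfi [13, Remark 1] observed that an unknown memoryless channel can be handled by querying each label with a fixed probability. We ask how many labels are needed when nothing is assumed about the channel, and no mixing condition is imposed.

The closest earlier work is on label efficient prediction of individual sequences, introduced by Helmbold and Panizza [11]. Cesa-Bianchi, Lugosi and Stoltz [8] compete almost surely with finitely many experts when $b(n)/(\log n\log\log n)\to\infty$. Selective sampling with optimal regret is studied in [6].

Our answer, valid for every non-trivial bounded loss, is as follows. Logarithms written $\log$ are to base 2.

| Queries | Universal consistency is possible if | It is impossible if |
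|---|---|---|
| unrestricted | $b(n)/\log n\to\infty$ | this condition fails |
| passive | $b(n)/(\log n\log\log n)\to\infty$ | this condition fails |
| deterministic | $b(n)/\log^2n\to\infty$ | $\liminf b(n)/\log^2n=0$ |

The positive half of the second row is essentially the result of [8]. To our knowledge the other five statements are new. The only case left undecided is that of deterministic queries with $0<\liminf b(n)/\log^2n<\infty$.

The factor $\log\log n$ can be saved because the averages of a stationary sequence change substantially at only a few time scales. At the other scales it is enough to dismiss false alarms, which a sequential test does at constant expected cost.

Section II constructs the strategies with randomized queries, and Section III the strategy with deterministic queries. Section IV proves the lower bounds.

## II. Universal prediction with few labels: randomized queries

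Choose a countable set $\mathcal A_0\subset\mathcal A$ whose pairs $(\ell(a,0),\ell(a,1))$ are dense among all such pairs. The *elementary predictors* $h^{(1)},h^{(2)},\ldots$ are all the maps $\{0,1\}^d\to\mathcal A_0$, $d\ge1$. If $h^{(j)}$ has window length $d$, put $Z_t(j)=\ell(h^{(j)}(X_{t-d}^{t-1}),Y_t)$. By martingale convergence,
$$\inf_j\mathbf EZ_0(j)=L^*.\tag{2}$$

The main component of the strategy is a *selector*, with parameters $N\ge2$ and $\eta\in\{1/2,1/4,\ldots\}$. It faces a stationary sequence $Z_1,Z_2,\ldots$ in $[0,1]^N$. At time $t$ it chooses a probability vector $p_t$, incurs the loss $\langle p_t,Z_t\rangle$, and sees $Z_t$ only if it makes a query. We write $Z(I)$ for the average of $Z_t$ over an integer interval $I$, and $\|\cdot\|$ for the maximum norm.

For each $k\ge k_0$ cut $(2^k,2^{k+1}]$ into $1/\eta$ equal *blocks*, and number all the blocks consecutively as $B_1,B_2,\ldots$. Cut $B_s$ into $q_s$ equal *cells*, where $q_s$ is the least power of two with
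$$q_s\ge\eta^{-2}\ln\big((2N+1)(s+1)/\eta\big).$$
Take $k_0\ge2$ so large that all cells have integer length. Up to time $2^{k_0}$ the selector makes no queries and uses uniform weights.

The block $B_s$ is a *learning block* if $s$ is a perfect square or if an alarm was raised in one of the preceding $1/\eta$ blocks. Otherwise it is a *monitoring block*.

*Learning block.* Query one uniformly chosen time in each cell $c$, and call the result $W_c$. Throughout cell $c$ use the weights
$$p^{c}(j)\propto\exp\Big(-\eta\sum_{c'<c}W_{c'}(j)\Big).$$
At the end of the block, set the *reference vector* $\rho$ equal to the average $\overline W$ of the $W_c$.

*Monitoring block.* Put all the weight on a coordinate that minimizes $\rho$. For each coordinate $j$ and each sign $\pm$, run $m$ independent *probes*. A probe starts in a cell chosen uniformly among the first $(1-\eta)q_s$, and moves forward one cell at a time. In cell $c$ it queries a uniformly chosen time, obtains a vector $W_c$, and adds
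$$d_c=\pm\big(W_c(j)-\rho(j)\big)-3\eta$$
to its score, which is initially zero. The probe dies as soon as an addition leaves the score non-positive. An *alarm* is raised if some probe is alive after the last cell.

The probes are one-sided sequential tests of the kind used in change detection by Page [14] and by Assaf and Ritov [3].

This defines the *active selector*, for which we put $\beta(n)=\log n$. In the *passive selector* every block is a learning block, and $\beta(n)=\log n\log\log n$. Each selector has a cap: if a query at time $t$ would take its count above $C\beta(t)$, it stops querying for good and uses uniform weights. The constants $m$ and $C$ are given by Lemma 4 below.

Now suppose that $b(n)/\beta(n)\to\infty$. Let $C_i$ be the constant of the selector with $N=i+1$ and $\eta=2^{-i}$. Choose $4\le T_1<T_2<\cdots$ so that $T_i$ exceeds the window lengths of $h^{(1)},\ldots,h^{(i+1)}$, and
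$$C_1+\cdots+C_i\le\min\{\log n,\ b(n)/\beta(n)\}\quad\text{for all }n\ge T_i.\tag{3}$$
Up to time $T_1$ the strategy $g$ predicts arbitrarily and makes no queries. During the epoch $(T_i,T_{i+1}]$ it runs the $i$-th selector, with its clock restarted, on the losses of the first $i+1$ elementary predictors. At time $t$ it follows an elementary predictor drawn from $p_t$ with fresh randomness.

*Theorem 1:* Let $\ell$ be any bounded loss.

(i) If $b(n)/\log n\to\infty$, the strategy built from active selectors has budget $b$ and is universally consistent.

(ii) If $b(n)/(\log n\log\log n)\to\infty$, the same holds for the strategy built from passive selectors, whose queries are passive.

The proof uses four lemmas.

*Lemma 1 (Bishop [4]):* For a stationary sequence with values in $[0,1]$, the expected number of upcrossings of an interval $[u,u+x]\subset[0,1]$ by its running averages is at most $1/x$.

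For $0<\alpha\le1$, call an interval $(a,a']$ with $a\ge1$ *$\alpha$-thick* if $a'-a\ge\alpha a'$. Blocks are $\eta/2$-thick, and the cells of $B_s$ are $\eta/(2q_s)$-thick. A *change* is a pair of intervals $I,I'$ with $\|Z(I)-Z(I')\|>\eta$. Let $J(\alpha)$ be the supremum of the lengths of sequences of changes, formed from $\alpha$-thick intervals, in which each change lies entirely to the left of the next.

*Lemma 2:* $\mathbf EJ(\alpha)\le72N/(\alpha\eta)^2$.

**Proof.** Put $M_n=Z((0,n])$ and $x=\alpha\eta/6$. For $I=(a,a']$,
$$Z(I)=M_{a'}+\frac a{a'-a}(M_{a'}-M_a).$$
If the values of $M$ at the four endpoints of $I$ and $I'$ are within $2x$ of each other, then $\|Z(I)-Z(I')\|\le2x+4x/\alpha\le\eta$. Hence, during each change, some coordinate of $M_n$ crosses one of the at most $1/x$ intervals $[ix,(i+1)x]\subset(0,1)$. Lemma 1, applied to $Z_t(j)$ and $1-Z_t(j)$, gives the bound $2N/x^2$. □

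The next lemma is a form of the lemma of Pliss [16].

*Lemma 3:* Let $d_1,\ldots,d_q\le1$. The number of indices $a$ such that $d_a+\cdots+d_c>0$ for all $c\in[a,q]$ is at least $d_1+\cdots+d_q$.

**Proof.** Let $\mu_a=\min_{c\ge a}(d_1+\cdots+d_c)$ for $0\le a\le q$. The difference $\mu_a-\mu_{a-1}$ is zero unless $a$ has the stated property, and then it is at most $d_a\le1$. Also $\mu_q-\mu_0\ge d_1+\cdots+d_q$. □

*Lemma 4:* There are $m$ and $C$, depending only on $N$ and $\eta$, such that for either selector and every stationary sequence, with probability at least $1-4\eta$,
$$\sum_{t=1}^n\langle p_t,Z_t\rangle\le\min_{j\le N}\sum_{t=1}^nZ_t(j)+27\eta n+C\quad\text{for all }n.\tag{4}$$

**Proof.** We analyse the selector without its cap. Step 4 shows that the cap is unlikely to be reached.

*Step 1: the loss.* Call a learning block *sound* if
$$\|\overline W-Z(B_s)\|\le\eta\quad\text{and}\quad\frac1{q_s}\sum_c\langle p^c,Z(\text{cell }c)-W_c\rangle\le\eta.$$
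Call a monitoring block a *miss* if it raises no alarm although $\|Z(B_s)-\rho\|>12\eta$. We claim that (4) holds, for any $C\ge2^{k_0}$, if all learning blocks are sound and there are no misses.

The bound for exponential weights [7, Theorem 2.2] gives
$$\sum_c\langle p^c,W_c\rangle-\min_j\sum_cW_c(j)\le\frac{\ln N}\eta+\frac{\eta q_s}8\le2\eta q_s.$$
So on a sound learning block the average loss exceeds that of the best coordinate by at most $4\eta$. On a monitoring block without an alarm the excess is at most $24\eta$.

Each range $(2^k,2^{k+1}]$ contains at most one block with an alarm. The blocks with alarms therefore occupy at most $2\eta n$ of the first $n$ rounds. The block containing $n$ has length at most $\eta n$. The claim follows.

*Step 2: soundness.* Condition on the whole sequence $Z$ and on the history before $B_s$. By the inequalities of Hoeffding and Azuma, a learning block fails to be sound with probability at most
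$$(2N+1)e^{-2\eta^2q_s}\le\eta/(s+1)^2.$$
Thus all learning blocks are sound with probability at least $1-\eta$.

*Step 3: misses.* Call a monitoring block *critical* if $\|Z(B_s)-\rho\|>12\eta$, all earlier learning blocks are sound, and there has been no earlier miss. Given $Z$, this is decided before the block begins.

In a critical block choose $j$ and a sign with $\pm(Z(B_s)(j)-\rho(j))>12\eta$. For a probe of this type, draw its sample times in all the cells in advance. Then the conditional expectation of $\sum_cd_c$ is at least $9\eta q_s$. By Lemma 3, so is the expected number of starting cells from which it survives. Only $\eta q_s$ starting cells are excluded, so the probe survives with probability at least $\eta$. A critical block is therefore a miss with conditional probability at most $(1-\eta)^m$.

A critical block and the last learning block before it form a change. Every critical block, except possibly the last, raises an alarm and is followed by a learning block. Hence there are at most $J(\eta/2)$ critical blocks. If all learning blocks are sound, the first miss is critical. Consequently
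$$\mathbf P\{\text{all learning blocks are sound and there is a miss}\}\le(1-\eta)^m\,\mathbf EJ(\eta/2).$$
By Lemma 2 we can fix $m$ so that this is at most $\eta$.

*Step 4: the number of queries.* Implicit constants now depend only on $N$ and $\eta$. If $n\in B_K$, then $K\le(\log n)/\eta$. The passive selector makes at most $Kq_K=O(K\log2K)$ queries in the first $K$ blocks, which settles its case.

For the active selector let $\Gamma_s\le2Nmq_s$ be the total number of steps made by probes in $B_s$. An alarm in $B_s$ implies $\Gamma_s\ge\eta q_s$, so the $1/\eta$ learning blocks that follow cost $O(\Gamma_s)$ queries. The blocks with square index cost at most $\sqrt Kq_K=O(K)$. It remains to bound $\sum_{s\le K}\Gamma_s$ by $O(K)$, and it suffices to do so when $K$ is a power of two.

Call a monitoring block *calm* if $\|Z(I)-\rho\|\le2\eta$ for each of its cells $I$. Given $Z$, this too is decided before the block begins. In a calm block each $d_c$ has conditional mean at most $-\eta$. By Hoeffding's inequality, a probe is alive after $r$ steps with probability at most $e^{-2\eta^2r}$.

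The variables $\Gamma_sI_{\{B_s\text{ calm}\}}$ thus have bounded conditional second moments. Subtracting their conditional means and using Chebyshev's inequality, we get, for all large $x$,
$$\mathbf P\Big\{\sum_{s\le K}\Gamma_sI_{\{B_s\text{ calm}\}}>xK\Big\}=O\Big(\frac1{x^2K}\Big).\tag{5}$$

Suppose that all learning blocks are sound. A monitoring block that is not calm has a cell that forms a change with the last learning block. Both blocks belong to the same group $\{B_s:u^2\le s<(u+1)^2\}$. Hence such blocks with $s\le K$ occur in at most $J(\eta/(2q_K))$ groups, each with at most $3\sqrt K$ blocks. Their total contribution is at most $6Nmq_K\sqrt K\,J(\eta/(2q_K))$. By Lemma 2 and Markov's inequality, this exceeds $xK$ with probability
$$O\Big(\frac{\log^3(2K)}{x\sqrt K}\Big).\tag{6}$$
For large $x$, the sum of (5) and (6) over $K=1,2,4,\ldots$ is at most $2\eta$. Outside the exceptional events, a sufficiently large $C$ ensures that the cap is never reached. □

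**Proof of Theorem 1.** The caps and (3) give the budget. By Lemma 4 and the Borel–Cantelli lemma, almost surely (4) holds in all but finitely many epochs. Fix $j$. For every sufficiently large $i$ and all $n>T_i$, summing over the epochs gives
$$\sum_{T_i<t\le n}\big(\langle p_t,Z_t\rangle-Z_t(j)\big)\le27\cdot2^{-i}n+\log n.$$
The variables $\ell(g_t,Y_t)-\langle p_t,Z_t\rangle$ are bounded martingale differences, so their averages tend to zero. The ergodic theorem now yields $\limsup L_n(g)\le\mathbf EZ_0(j)$ a.s., and (2) completes the proof. □

*Remark 1: (Exact limit under mixing)* If the $T_i$ grow fast enough, then $L_n(g)\to L^*$ a.s. for every stationary ergodic process satisfying (1). This is the two-sided consistency of [13], [19].

Indeed, $Z_t(j)-\mathbf E\{Z_t(j)\mid X_1^{t-1}\}$ equals $Y_t-\mathbf E\{Y_t\mid X_1^{t-1}\}$ times a function of $X_1^{t-1}$ bounded by one. Its covariances at lag $s$ are bounded by the $s$-th term of (1). Its sum over an interval $I$ therefore has second moment $O(|I|)$.

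Up to time $n$ the strategy uses $O(\log n)$ elementary predictors, with weights that are constant on each of $O(\log^3n)$ non-random intervals. Replacing each $Z_t(j)$ by its conditional mean thus changes $\sum_t\langle p_t,Z_t\rangle$ by $O(\sqrt n\log^4n)$ in $L_1$. By Borel–Cantelli along $n=r^3$, the change is $o(n)$ a.s. Each conditional mean is at least $H(\mathbf P\{Y_t=1\mid X_1^{t-1}\})$, and the averages of these numbers tend to $L^*$ by Breiman's generalized ergodic theorem [5].

*Remark 2: (Other alphabets)* The proof uses only boundedness of the loss and a countable family of finite-window predictors satisfying (2). In particular, Theorem 1 and Theorem 2 below also hold for side information in $\mathbb R^d$.

## III. Universal prediction with few labels: deterministic queries

We keep the epochs, the blocks, the weights and the rule that designates learning blocks. Now $\beta(n)=\log^2n$, and every block has $q$ cells, where $q$ is the least power of two with $q\ge\eta^{-2}\ln2N$. Again $k_0\ge2$ is fixed so that cells have integer length.

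Let $K$ be a power of two and $K\le s<2K$. We fix a multiset $S_s$ of $mK$ times in $B_s$. In each cell of $B_s$ we also fix a translate of one multiset $S'_s$ of $m\lceil K^{3/2}\rceil$ times. These multisets are supplied by Lemma 5.

In a learning block, $W_c$ is the average of $Z_t$ over the multiset of cell $c$. In a monitoring block, the selector queries $S_s$ and computes the average $\widehat Z_s$ over it. It raises an alarm if $\|\widehat Z_s-\rho\|>3\eta$.

*Theorem 2:* If $b(n)/\log^2n\to\infty$, then for every bounded loss the resulting strategy has deterministic queries, has budget $b$, and is universally consistent. If $\mathcal A$ is an interval and $\ell$ is convex in its first argument, the predictions can be made non-randomized too.

For a multiset $S$ in an integer interval $I$ define
$$d_S(\theta)=\frac1{|S|}\sum_{t\in S}e^{it\theta}-\frac1{|I|}\sum_{t\in I}e^{it\theta}.$$
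The following lemma applies the random construction of Alon and Roichman [2] to several intervals at once.

*Lemma 5:* There is an absolute constant $C_0$ such that any $K$ intervals of length at most $L$ contain multisets $S_1,\ldots,S_K$, of any prescribed size $M$, with
$$\sup_\theta\sum_{u=1}^K|d_{S_u}(\theta)|^2\le C_0\frac{K+\log(LM)}M.$$

**Proof.** Translate the intervals into $[1,L]$, and draw all points independently and uniformly. Hoeffding's inequality for the real and imaginary parts gives $\mathbf P\{M|d_{S_u}(\theta)|^2>x\}\le4e^{-x/4}$. Hence $\mathbf E\exp(M|d_{S_u}(\theta)|^2/8)\le5$.

The function $f=M\sum_u|d_{S_u}|^2$ therefore satisfies $\mathbf P\{f(\theta)>x\}\le5^Ke^{-x/8}$. With positive probability, $f\le8\ln(8MKL\cdot5^K)$ at all of $7MKL$ equally spaced frequencies. Since $|f'|\le8MKL$, its supremum is larger by at most 8. □

**Proof of Theorem 2.** We prove Lemma 4 for the new selector; the proof of Theorem 1 then applies. For a convex loss one predicts with the $p_t$-average of the elementary predictors and uses Jensen's inequality. Step 1 of Lemma 4 is unchanged.

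Apply Lemma 5 to the blocks $K\le s<2K$, whose lengths are at most $2^{k_0+2K}$, and to their first cells. With $\omega=C_0(5+k_0+\log m)/m$ we obtain, for all $\theta$,
$$\sum_{K\le s<2K}|d_{S_s}(\theta)|^2\le\omega,\qquad\sum_{K\le s<2K}|d_{S'_s}(\theta)|^2\le\frac\omega{\sqrt K}.\tag{7}$$
We can make $\omega$ as small as we wish by increasing $m$. All sample averages below are regarded as defined whether or not the selector computes them.

*Soundness.* By the spectral representation, the mean square error of a sample average in one coordinate is the integral of $|d_S|^2$ against a measure of mass at most one. This measure depends only on the coordinate. By (7), the probability that some cell estimate has error greater than $\eta$ is at most
$$\sum_{K=1,2,4,\ldots}\frac{Nq\omega}{\eta^2\sqrt K}\le\eta$$
for small $\omega$. Outside this event all learning blocks are sound.

*The number of queries.* Call $s$ *faulty* if $\|\widehat Z_s-Z(B_s)\|>\eta$. By the same calculation, the expected number of faulty $s\le K$ is $O(\log2K)$. If all learning blocks are sound, a non-faulty block with an alarm forms a change with the last learning block. There are at most $J(\eta/2)$ such alarms.

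Apply Markov's inequality along the powers of two. Outside a further event of probability $\eta$, the first $K$ blocks contain $O(\sqrt K)$ alarms, for every $K$. They then contain $O(\sqrt K)$ learning blocks, each costing $O(K^{3/2})$ queries. The monitoring blocks cost $O(K^2)$ in all. The total up to time $n$ is $O(\log^2n)$.

*Misses.* The only randomness now available is the position of the time origin. We expose it through a dyadic reverse filtration, in the spirit of [12].

Fix a horizon $s^*$ and put $\Delta_s=\eta|B_s|$; these are non-decreasing integer powers of two. Let $V$ be uniform on $\{0,\ldots,\Delta_{s^*}-1\}$ and independent of $Z$. Run the selector on $Z'_t=Z_{t+V}$, which has the same law as $Z$. For $s\le s^*$ let $V_s$ be $V$ rounded down to a multiple of $\Delta_s$, and put $z_s=Z(B_s+V_s)$. Then $\|z_s-Z'(B_s)\|\le\eta$.

Split $\{1,\ldots,s^*\}$ into *runs*, working backwards. A run with right end $r$ extends to the left as long as $\|z_s-z_r\|\le3\eta$. The first index that violates this is the right end of the next run.

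Blocks at consecutive right ends form a change for $Z'$. Taking every other such pair shows that the expected number of right ends below $s^*$ is at most $2\mathbf EJ(\eta/2)$.

Whether $s$ is a right end depends only on $z_s,\ldots,z_{s^*}$, hence only on $(Z,V_s)$. Given $(Z,V_s)$, the shift $V$ is uniform on $\Delta_s$ consecutive integers. As a function of $V$, each coordinate of the sampling error in $B_{s+1}$ is a convolution applied to at most $3|B_s|$ numbers from $[0,1]$. By (7) and Parseval's identity, its conditional mean square is at most $3|B_s|\omega/\Delta_s=3\omega/\eta$.

So $s+1$ is faulty with conditional probability at most $3N\omega/\eta^3$. The probability that some run has a faulty left end greater than 1 is therefore at most $6N\omega\eta^{-3}\mathbf EJ(\eta/2)$. This is at most $\eta$ for small $\omega$.

Suppose that there is no such run and that all learning blocks are sound. Let $s\le s^*$ be a monitoring block without an alarm. Let $s_0$ be the last learning block before it, and $s_1$ the left end of the run containing $s$.

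- If $s_1\le s_0$, then $s_0$ lies in this run and $\|Z'(B_{s_0})-\rho\|\le\eta$.
- If $s_1>s_0$, then $s_1$ is a non-faulty monitoring block without an alarm, so $\|Z'(B_{s_1})-\rho\|\le4\eta$.

Within a run the block averages of $Z'$ differ by at most $8\eta$. In both cases $\|Z'(B_s)-\rho\|\le12\eta$, so $B_s$ is not a miss. Letting $s^*\to\infty$ completes the proof. □

## IV. Universal prediction with few labels: lower bounds

Negative results for ergodic prediction are often proved by building a bad process in stages, as in Györfi, Morvai and Yakowitz [10]. Here a category argument turns universal consistency into a uniform bound for a simple betting game. We then violate that bound by hiding short bursts between the queries.

*Theorem 3:* Let $\ell$ be a non-trivial bounded loss, and let $g$ be a universally consistent strategy with budget $b$.

(i) We have $b(n)/\log n\to\infty$.

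(ii) If the queries are passive, then $b(n)/(\log n\log\log n)\to\infty$.

(iii) If the queries are deterministic, then $\liminf b(n)/\log^2n>0$.

We begin with two normalizations.

First, in (i) and (ii) we may assume that $H$ is not affine on any neighbourhood of $1/2$. There is a point $\pi_0\in(0,1)$ with this property. Take $c>0$ with $\pi_0\pm c\in[0,1]$. Using the seed, feed $g$ conditionally independent labels $Y'_t$ with $\mathbf P\{Y'_t=1\mid X,Y\}=\pi_0+c(2Y_t-1)$. The process $\{(X_t,Y'_t)\}$ is stationary and ergodic.

Put $\ell'(a,y)=\mathbf E\{\ell(a,Y'_t)\mid Y_t=y\}$. The variables $\ell(g_t,Y'_t)-\ell'(g_t,Y_t)$ are bounded martingale differences. We thus obtain a universally consistent strategy for $\ell'$, whose function $H$ is $\pi\mapsto H(\pi_0+c(2\pi-1))$. The budget is unchanged, and passive queries remain passive.

Second, subtracting a function of $y$ from the loss does not affect universal consistency, by the ergodic theorem. In all three cases we subtract a supporting line of $H$ at $1/2$ and rescale, so that $|\ell|\le1$ and $H\le H(1/2)=0$. Define
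$$G(\delta)=-\tfrac12\big[H(\tfrac12+\delta)+H(\tfrac12-\delta)\big]\in[0,1],\qquad0\le\delta\le\tfrac12.$$
By concavity $G(1/2)>0$, and in cases (i) and (ii) $G(\delta)>0$ for every $\delta>0$.

The betting game is played on a binary sequence $\sigma$. In round $i$ a randomized player either *looks* at $\sigma_i$, or makes a bet $(e_i(0),e_i(1))\in[-1,1]^2$ and pays $e_i(\sigma_i)$ without seeing $\sigma_i$ or the payment. When it looks we put $e_i=(0,0)$. Its move depends only on its seed and the values seen earlier. Let $\Lambda_n$ be the total payment and $Q_n$ the number of looks in the first $n$ rounds.

*Lemma 6:* For every $\varepsilon>0$ there are integers $\lambda,T$ and a player with the following properties.

(a) $Q_n\le1+b(n')$ whenever $n'\ge\lambda n$. If $g$ has passive queries, the looks depend only on the seed. If $g$ has deterministic queries, they depend on the seed only through a variable with $\lambda$ values.

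(b) For all $i$ and all $\delta\in[0,1/2]$,
$$(\tfrac12-\delta)e_i(0)+(\tfrac12+\delta)e_i(1)\ge-G(\delta).$$
In particular, $e_i(0)+e_i(1)\ge0$.

(c) If $\sigma$ is i.i.d. with $\mathbf P\{\sigma_i=1\}=1/2+\delta$, then $\limsup(\Lambda_n-Q_n)/n\le-G(\delta)$ a.s.

(d) For every stationary $\sigma$, ergodic or not,
$$\mathbf P\{\Lambda_n>\varepsilon n+Q_n\text{ for some }n\ge T\}\le2\varepsilon.$$

**Proof.** Let $F$ be the map that flips all labels. Let $\mathcal K$ be the set of stationary $F$-invariant laws of $(X,Y)$. It is compact and metrizable in the weak topology. Each law in $\mathcal K$ has $\mathbf P\{Y_0=1\mid X\}=1/2$, and hence $L^*=0$.

Call a word $w=((x_1,y_1),\ldots,(x_\lambda,y_\lambda))$ *admissible* if $\lambda$ is a power of two, $\sum x_r$ is odd, and $\sum y_r=\lambda/2$. Given a stationary $\sigma$, take an independent uniform phase $\phi\in\{0,\ldots,\lambda-1\}$ and set
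$$(X_t,Y_t)=(x_r,\ y_r\oplus\sigma_i)\quad\text{when }t+\phi=(i-1)\lambda+r,\ 1\le r\le\lambda,$$
where $\oplus$ is addition modulo 2. Denote this stationary law by $P_{w,\sigma}$, and put $\overline P_{w,\sigma}=(P_{w,\sigma}+P_{w,1-\sigma})/2\in\mathcal K$.

We claim that for every non-empty open $O\subset\mathcal K$ there is an admissible $w$ such that $\overline P_{w,\sigma}\in O$ for *all* stationary $\sigma$. Take $P_0\in O$. For some $d$, the set $O$ contains every law in $\mathcal K$ whose $d$-block probabilities are close enough to those of $P_0$.

Concatenating long independent samples from $P_0$ gives a word $w'$ with nearly these $d$-block frequencies, whose length is an arbitrarily large power of two. Let $w$ be $w'$ followed by $Fw'$, with one $x$-symbol changed. Then $w$ is admissible, and both $w$ and $Fw$ have nearly the required frequencies. Under $\overline P_{w,\sigma}$, a window of length $d$ lies within one copy of the word with probability at least $1-d/\lambda$. Given the phase, that copy is $w$ or $Fw$ with equal probability. This proves the claim.

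If $\sigma$ alternates, $\overline P_{w,\sigma}$ is the uniform law on a periodic orbit. So the ergodic laws are dense in $\mathcal K$. They also form a $G_\delta$ set [15]. Define
$$\mathcal C_T=\big\{P\in\mathcal K:\ P\{L_n(g)>\varepsilon\text{ for some }n\ge T\}\le\varepsilon\big\},$$
where the probability includes the seed. If $n$ is restricted to a finite range, this probability is continuous in $P$. Hence $\mathcal C_T$ is closed.

By universal consistency, every ergodic law in $\mathcal K$ belongs to some $\mathcal C_T$. By Baire's theorem some $\mathcal C_T$ has non-empty interior. Fix this $T$ and the word $w$ given by the claim. Then, for every stationary $\sigma$,
$$P_{w,\sigma}\{L_n(g)>\varepsilon\text{ for some }n\ge T\}\le2\varepsilon.\tag{8}$$

The player's seed consists of $\phi$ and the seed of $g$. It simulates $g$ on the process above, one copy of the word per round. It looks in round 1, and in every round in which $g$ makes a query. Whether $g$ makes a query in round $i$ can be decided without knowing $\sigma_i$. In the other rounds the player bets
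$$e_i(u)=\frac1\lambda\sum_{r=1}^\lambda\ell\big(g_{(i-1)\lambda+r-\phi},\ y_r\oplus u\big),\qquad u=0,1.$$
Property (a) is immediate. Property (b) follows from the definition of $H$, because exactly half of the $y_r$ equal one. Moreover,
$$\Lambda_n-Q_n\le(n-\phi/\lambda)\,L_{\lambda n-\phi}(g).\tag{9}$$
Since $\lambda n-\phi\ge n$, (8) and (9) give (d).

For i.i.d. $\sigma$ the law $P_{w,\sigma}$ is ergodic, since it comes from a tower of constant height over an ergodic system. The cyclic shifts of $x$ are distinct, as a shorter period would make $\sum x_r$ even. Thus $X_{-\infty}^{-1}$ determines the phase, and $L^*=-G(\delta)$. Universal consistency and (9) give (c). □

**Proof of Theorem 3, parts (i) and (ii).** Put $\psi(K)=1$ in case (i) and $\psi(K)=\log K$ in case (ii). Suppose that
$$\liminf_{n\to\infty}\frac{b(n)}{\log n\cdot\psi(\log n)}<C$$
for some finite $C\ge1$. Choose a power of two $\gamma\le1/(128C)$. Put $\delta=\gamma/10$, $G=G(\delta)$ and $\varepsilon=G/2000$, and take the player of Lemma 6.

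By (a), there are infinitely many $K$ such that $Q_{2^{K+1}}\le CK\psi(K)$ on every input. Keep an infinite sequence of large such $K$ for which the ranges $(K/2,K]$ are disjoint.

Let $\sigma$ be i.i.d. with $\mathbf P\{\sigma_i=1\}=1/2+\delta$. Call the play on $\sigma$ the *true play*. Call $k\in(K/2,K]$ *cheap* if the expected number of its looks in $(2^k,2^{k+1}]$ is at most $4C\psi(K)$. Each range contains at least $K/4$ cheap indices. Below, $k$ is cheap, $n=2^k$, and limits are taken along cheap indices. In particular $Q_{2n}=o(n)$ on every input.

Independently of everything else and of each other, choose $\tau_k$ uniformly from $\{n,\ldots,3n/2-1\}$. Put $I_k=(\tau_k,\tau_k+\gamma n]$.

*Step 1: the true play must keep betting.* Let $\bar e_i=(1/2-\delta)e_i(0)+(1/2+\delta)e_i(1)$. By the martingale strong law, $\Lambda_j-\sum_{i\le j}\bar e_i=o(j)$ a.s. By (b), $\bar e_i+G\ge0$. Together with (c), this gives
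$$\sum_{i\le2n}(\bar e_i+G)=o(n),\qquad\Lambda_{\tau_k}\ge-2Gn-o(n)\quad\text{a.s.}\tag{10}$$
Since $e_i(1)\ge-e_i(0)$, we have $e_i(0)\ge-\bar e_i/(2\delta)$. Hence
$$\sum_{i\in I_k}e_i(0)\ge\frac{G\gamma n}{2\delta}-o(n)=5Gn-o(n)\quad\text{a.s.}\tag{11}$$

*Step 2: a burst forces smaller bets.* The *$k$-th burst play* is the play, with the same seed, on the sequence obtained from $\sigma$ by putting zeros on $I_k$. Let $e_i^{(k)}$ be its bets, and $D_k$ the number of its looks in $I_k$. Define
$$A_k=\Big\{\sum_{i\in I_k}e_i^{(k)}(0)\le4Gn,\quad D_k<\psi(K)/4\Big\}.$$
We show that $\mathbf P(A_k)\ge1/2$ for large $k$.

Take $\tau$ uniform on $\{0,\ldots,2n-1\}$, and put zeros into $\sigma$ on $(\tau,\tau+\gamma n]+2n\mathbb Z$. The result is stationary. Conditionally on $n\le\tau<3n/2$, which has probability $1/4$, its first $2n$ rounds reproduce the burst play in law. By (d), with probability at least $1-8\varepsilon$,
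$$\Lambda_{\tau_k}+\sum_{i\in I_k}e_i^{(k)}(0)\le2\varepsilon n+o(n).$$
By (10), the first condition in $A_k$ therefore holds with probability at least $1-8\varepsilon-o(1)$.

Let $D'_k$ be the number of looks of the true play in $I_k$. Each round belongs to $I_k$ with probability at most $2\gamma$. So $\mathbf ED'_k\le8C\gamma\psi(K)\le\psi(K)/16$, and $D'_k<\psi(K)/4$ with probability at least $3/4$.

In case (i) this event means that $D'_k=0$. The two plays then make the same moves throughout $I_k$, and $D_k=0$. In case (ii) the looks do not depend on the input, so $D_k=D'_k$. In both cases $\mathbf P(A_k)\ge3/4-8\varepsilon-o(1)\ge1/2$.

*Step 3: the true play imitates a burst play infinitely often.* Let $\mathcal F_k$ be generated by the seed, all the $\tau$'s, and the $\sigma_i$ with $i\le\tau_k$. The $k$-th burst play up to the end of $I_k$ is $\mathcal F_k$-measurable.

Let $E_k$ be the event that $A_k$ holds and that $\sigma_i=0$ at the $D_k$ rounds of $I_k$ in which the burst play looks. Then $E_k\in\mathcal F_{k'}$ for every cheap $k'>k$, and
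$$\mathbf P(E_k\mid\mathcal F_k)=I_{A_k}(\tfrac12-\delta)^{D_k}\ge I_{A_k}4^{-\psi(K)/4}\ge I_{A_k}K^{-1/2}.$$
By Step 2, for large $K$, with probability at least $1/3$ at least a quarter of the events $A_k$ in the range $(K/2,K]$ occur. That range then contributes at least $\sqrt K/16$ to $\sum_k\mathbf P(E_k\mid\mathcal F_k)$. So the series diverges with positive probability.

By Lévy's conditional Borel–Cantelli lemma (see [17]), infinitely many $E_k$ occur with positive probability. On $E_k$ the two plays make the same moves throughout $I_k$, so $\sum_{i\in I_k}e_i(0)\le4Gn$. This contradicts (11). □

**Proof of Theorem 3, part (iii).** Suppose that $\liminf b(n)/\log^2n=0$. Put $G=G(1/2)$ and $\varepsilon=G/2000$, and take the player of Lemma 6. Let $R$ be the set of rounds in which it looks, on the input $\sigma\equiv1$, for at least one of the $\lambda$ phases. This set is non-random.

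By (a), along a sequence of $K$ we have $Q_{32^K}=o(K^2)$ on every input, and $|R\cap[1,32^K]|=o(K^2)$. Choose $k\in(K/2,K]$ minimizing $|R\cap(32^{k-1},32^k]|$, and put $n=32^k$. Along the resulting sequence, $Q_n=o(n)$, and the set $R'=R\cap(n/32,n]$ has $o(\log n)$ elements.

Let $e_i$ be the bets on the input $\sigma\equiv1$. By (b) and (c) with $\delta=1/2$,
$$e_i(1)+G\ge0,\qquad\sum_{i\le n}(e_i(1)+G)=o(n)\quad\text{a.s.}\tag{12}$$

Choose a prime $M\in[\sqrt n,2\sqrt n]$. For large $n$ we have $16^{|R'|}<M$. By the pigeonhole principle there is $j\in\{1,\ldots,M-1\}$ with
$$\operatorname{dist}(ij/M,\mathbb Z)\le1/16\quad\text{for all }i\in R'.$$
Take $\xi$ uniform on $[0,1)$ and, independently, $\tau$ uniform on $\{0,\ldots,2n-1\}$. Put $\sigma'_i=0$ if
$$i\in(\tau,\tau+n]+2n\mathbb Z\quad\text{and}\quad\operatorname{dist}(\xi+ij/M,\mathbb Z)>1/8,$$
and $\sigma'_i=1$ otherwise. The sequence $\sigma'$ is stationary.

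The event $\{n/32\le\tau<n/16,\ \operatorname{dist}(\xi,\mathbb Z)\le1/16\}$ has probability $1/512$. On it, $\sigma'_i=1$ for all $i\in R\cap[1,n]$. Up to round $n$ the player therefore makes the same bets as on $\sigma\equiv1$.

Since $M$ is prime, among any $M$ consecutive indices at most $M/4+1$ satisfy $\operatorname{dist}(\xi+ij/M,\mathbb Z)\le1/8$. So on the same event at least $\frac{15}{16}\cdot\frac34\,n-o(n)$ of $\sigma'_1,\ldots,\sigma'_n$ are zero. By (12) and $e_i(0)\ge-e_i(1)$, the payment on $\sigma'$ satisfies
$$\Lambda_n\ge\Big(\frac{45}{64}-\frac{19}{64}\Big)Gn-o(n).$$
Thus $\Lambda_n>\varepsilon n+Q_n$ with probability at least $1/512-o(1)$. This exceeds $2\varepsilon$ for large $n$, contradicting (d). □
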